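\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}

\title{Tight lower bounds for non-interactive low-degree certificates of
  Wiedemann's Krylov sequence over large finite fields, and of the determinant
  over $\mathbb C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\Su}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}[1]{{\mathcal O}\left(#1\right)}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
A certificate lets a randomized Verifier check a result at a fraction of the
cost of computing it. For $2n$ terms of Wiedemann's Krylov sequence of an
$n\times n$ black box matrix that costs $\mu\geq n$ to apply, the checkpoint
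certificate of Dumas, Kaltofen and Thom\'e needs neither interaction nor
cryptography, and costs $\bigO{n\sqrt\mu}$. We ask whether this square root is
necessary.

A certificate has degree $D$ if the Verifier accepts exactly when some
polynomials of degree at most $D$ in the matrix entries vanish. Let
$D\leq n/2$. Over finite fields with at least $(D+4)^3$ elements, we prove that
non-interactive certificates of degree $D$ for the sequence, the minimal
polynomial or the characteristic polynomial have size $\Omega(n^2/D)$. Over
$\C$ this holds also for the determinant and for nonsingularity. Checkpoints
attain these bounds (for the two polynomials, on cyclic matrices). Over $\C$ and
over large finite fields, the cost $n\sqrt\mu$ for the sequence is therefore
optimal among non-interactive black box Verifiers that perform linear operations
and test dot-products. The complex case rests on a nonlinear form of
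Gerstenhaber's theorem. It also gives a trade-off between rounds and
communication for public-coin, low-degree certificates of the determinant.
\end{abstract}

\section{Introduction}
Let $A\in\F^{n\times n}$, $n\geq 2$, be given by a black box that applies $A$ or
$A^T$ to a vector at cost $\mu\geq n$. Wiedemann's algorithm~\cite{Wie86}
obtains the minimal polynomial and the determinant of $A$ from $2n$ terms of a
sequence $U^TA^iV_0$. A \emph{Prover}, Peggy, computes this sequence. A
\emph{Verifier}, Victor, wants to check it without repeating her work.

Dumas, Kaltofen and Thom\'e~\cite[\S3]{DKT15} let Peggy attach every $K$-th
Krylov vector to her answer. These \emph{checkpoints} occupy about $2n^2/K$ field
elements, and Victor tests them with $2K$ matrix-vector products. The best
spacing gives the cost $\bigO{n\sqrt\mu}$, which is $n^{1.5+o(1)}$ when
$\mu=n^{1+o(1)}$. Their analysis optimizes $K$. Our question is whether Peggy
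could do better by sending some other data in place of checkpoints.

The idea of this paper is to measure the \emph{degree}, in the entries of $A$,
of the equations that Victor tests. Checkpoints at spacing $K$ have degree $K$.
We show that, over large finite fields and over $\C$, every non-interactive
certificate of degree $D\leq n/2$ for the sequence has size $\Omega(n^2/D)$. The
checkpoint certificate is thus optimal for its degree, up to a constant factor,
at each of these spacings.

Earlier work on certificates follows two lines. With interaction, the cost drops
to essentially linear~\cite[\S5]{DKT15}, and even to $\mu+\bigO n$ for the
minimal polynomial and the determinant, with two messages from
Peggy~\cite{DKTV16}; see also~\cite{DK14}. Without interaction, and with
soundness against an unbounded Prover, dense linear algebra has quadratic
certificates~\cite{Fre79,KNS11}. For black box matrices, $\bigO{n\sqrt\mu}$ is
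the bound recorded in the survey~\cite[\S3.5]{Dum18}, and we know of no published
improvement or matching lower bound. The recent non-interactive proofs of
Williams and Xi for general computations~\cite[Theorem~3.1]{WX26} cost at least
the square of the space used, which is $n^2$ here.

The usual way to bound a non-interactive proof from below is to reduce the error
until the proof can be guessed~\cite{Kla03}. For size $h$ and $q$ products this
compares $hq$ with the number of products needed without a Prover. That number
is at most $n$, whereas we need $hq=\Omega(n^2)$. A quadratic bound is classical
when the equations are linear. Indeed an affine space of nonsingular matrices has
codimension at least $n(n+1)/2$, by Gerstenhaber's theorem~\cite{Ger58} over $\C$
and by~\cite{Qui11,dSP11} over any field.

We pass to higher degree in two ways. Over finite fields we observe that the
sequence usually determines $\tr A^d$ for $d$ just above $D$, and that the
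singular locus of this form has codimension at least $n^2/(d-1)$. We then use
exponential sums, following Dvir's idea that a form of higher degree is
equidistributed on large varieties of lower degree~\cite{Dvi12}, and Katz's
treatment of singular forms~\cite{Kat99}. This fails for the determinant, whose
singular locus has codimension $4$. Over $\C$ we prove instead that, in a variety
defined in degree $D<n$, every component of codimension at most
$(n^2-D^2)/(8D)$ contains a singular matrix. The proof uses Morse theory in the
manner of Andreotti--Frankel and Bott~\cite{AF59,Bot59}. A related problem is the
strength of the determinant, which Chen and Zhao bound from below with Chern
classes~\cite{CZ26}; that invariant is at most $n$.

Our model lets Victor compute for free on Peggy's messages and on his coins. It
has the following restrictions.
\begin{itemize}
\item Soundness is required for all matrices, against an unbounded Prover, and
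  completeness at least for typical dense matrices. The number $\mu$ is only the
  price of a call to the black box. We prove nothing about a Verifier who
  exploits a sparse representation, or about the Fiat--Shamir heuristic.
\item Victor's tests have low degree. We do not settle the case where he may
  perform arbitrary nonlinear computations on the outputs of the black box.
\item In interactive protocols, Victor's messages are his coins.
\item Small fields, and the determinant over finite fields, remain open.
\end{itemize}

Section~\ref{sec:model} defines the model. Section~\ref{sec:finite} treats finite
fields, including large powers $A^\delta V_0$. Section~\ref{sec:geom} proves the
theorem on varieties of nonsingular matrices, and Section~\ref{sec:applis}
applies it to certificates over $\C$.

\section{Wiedemann's Krylov sequence and the degree of a certificate}
\label{sec:model}

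\begin{definition}
For vectors $U,V_0\in\F^n$ known to both parties, let $s[i]=U^TA^iV_0$. The
result of the problem \textsc{Sequence} is $s[0],\dots,s[2n-1]$, where $U$ and
$V_0$ are fixed and nonzero. The result of \textsc{Power}$(\delta)$ is
$A^\delta V_0$. The result of \textsc{Krylov}$(\delta)$ is $s[0],\dots,s[\delta]$
together with $A^\delta V_0$.
\end{definition}

The problems \textsc{MinPoly}, \textsc{CharPoly}, \textsc{Det}, \textsc{Rank} and
\textsc{NonSingular} have their usual meaning. For fixed nonzero $U$ and $V_0$,
call $A$ \emph{regular} if the Hankel matrix $(s[i+j])_{0\leq i,j<n}$ is
nonsingular. This means that $V_0$ is a cyclic vector for $A$ and $U$ is one for
$A^T$. The terms $s[0],\dots,s[2n-1]$ then satisfy exactly one monic recurrence
of order $n$. Hence any matrix with the same $2n$ terms has the same
characteristic polynomial as $A$. So does any matrix with the same minimal
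polynomial, since the latter has degree $n$.

\begin{definition}\label{def:cert}
A \emph{certificate of degree $D\geq1$} with message sizes $h_1,\dots,h_k$ is a
protocol of the following form.
\begin{enumerate}
\item Victor draws coins $\rho_0$. Then, for $i=1,\dots,k$, Peggy sends
  $\pi_i\in\F^{h_i}$ and Victor draws coins $\rho_i$. Coins are tuples of
  independent uniform elements of a finite set $\Su\subseteq\F$, and Peggy sees
  them once they are drawn.
\item The \emph{claimed result} is a function of $(\rho_0,\pi_1)$.
\item From the transcript $\tau=(\rho_0,\pi_1,\dots,\pi_k,\rho_k)$, Victor derives
  a finite list of polynomials of degree at most $D$ in the entries of a matrix.
  He accepts if $A$ lies in their common zero set $S_\tau$, and rejects
  otherwise.
\end{enumerate}
It is \emph{non-interactive}, of \emph{size} $h=h_1$, if $k=1$ and $\rho_0$ is
empty. It is \emph{complete at $A$} if Peggy can have the true result accepted
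with probability at least $2/3$, and \emph{perfectly} so if this probability is
$1$. It is \emph{sound} if, for every $A$, she cannot have a false result
accepted with probability above $1/3$.
\end{definition}

The number of polynomials is not limited. A check that involves only the
transcript is expressed by the constant polynomials $0$ and $1$. Over a finite
field, the claimed result and the list may be arbitrary functions of the
transcript and of $U,V_0$. Over $\C$ they must be piecewise rational, as explained
in Section~\ref{sec:applis}.

The degree is tied to running time through the following class of Verifiers. A
\emph{dot-product Verifier} starts from vectors computed from the transcript. He
may add vectors, multiply them by matrices computed from the transcript, and apply
$A$ or $A^T$ a total of $q$ times. He then tests affine equations between the
coordinates and the dot-products of his vectors, again with coefficients computed
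from the transcript. In the non-interactive case we charge him only the
\emph{cost} $h+q\mu$, for reading the certificate and calling the black box.

\begin{lemma}\label{lem:degree}
A dot-product Verifier making $q$ products has degree at most $2q$.
\end{lemma}
\begin{proof}
By induction, after $j$ products every coordinate of every vector has degree at
most $j$ in $A$. A dot-product at most doubles the degree.
\end{proof}

The checkpoint certificate~\cite[\S3]{DKT15} is of this kind. For
$K\leq\delta\leq 2n$, Peggy sends the sequence and the vectors $W_j=A^{jK}V_0$.
Victor draws $X$ and $r_0,\dots,r_{K-1}$, and tests for all $j$ that
\[
X^TW_j=(X^TA^K)W_{j-1},\qquad
\sum_{i<K}r_i\,s[jK+i]=\Bigl(\sum_{i<K}r_iU^TA^i\Bigr)W_j .
\]
This has degree $K$ and size $\bigO{n\delta/K}$, and uses $\bigO K$ products.
Fewer than $K$ further products check $A^\delta V_0$. If Peggy also supplies $U$
and $V_0$, one gets size $\bigO{n^2/K}$ for \textsc{MinPoly} and
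\textsc{CharPoly} of cyclic matrices. Over a large field, a diagonal
preconditioner gives the same size for \textsc{Det} and
\textsc{NonSingular}~\cite{CEKSTV02,DKT15,DKTV16}, a singular matrix being
certified by a kernel vector. Table~\ref{tab:recap} compares these sizes with our
bounds.

\begin{table}[htb]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||l|c|c|c|}
\hline
 & Problem & Field & Lower bound & Checkpoints\\
\hline
\S\ref{sec:size} & \textsc{Sequence}, \textsc{MinPoly}, \textsc{CharPoly}
 & finite & $\frac{n^2}{10(D+1)}-1$ & $\bigO{n^2/D}$\\
\S\ref{sec:power} & \textsc{Power}$(\delta)$, $D\leq\delta\leq n/200$
 & finite & $\frac{n\delta}{80D}-1$ & $\bigO{n\delta/D}$\\
\S\ref{sec:power} & \textsc{Krylov}$(\delta)$, $D\leq\delta\leq 2n$
 & finite & $\frac{n\delta}{80D}-1$ & $\bigO{n\delta/D}$\\
\S\ref{sec:applis} & \textsc{Det}, \textsc{NonSingular}, and the first row
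 & $\C$ & $\frac{n^2-D^2}{8D}$ & $\bigO{n^2/D}$\\
\hline
\end{tabular}
\caption{Size of non-interactive certificates of degree $D<n$. Finite fields have
at least $(D+4)^3$ elements. The second and third rows assume perfect
completeness. The upper bounds for \textsc{MinPoly} and \textsc{CharPoly} are for
cyclic matrices.}\label{tab:recap}
\end{table}

\section{An $n^{1+1/2}$ lower bound over finite fields}\label{sec:finite}
In this section $\F$ has $Q$ elements and characteristic $p$. We fix a nontrivial
additive character $\psi$ of $\F$, and write $\E$ for the average over all
$A\in\F^{n\times n}$.

\subsection{The trace of a power}
We recall four facts on exponential sums. Let $P$ be a polynomial of degree at
most $d$ on an affine space $E$ of dimension $m$ over $\overline\F$. Let
$\mathcal L_{\psi(P)}$ be its $\ell$-adic Artin--Schreier sheaf, and put
\[
b_i(E)=\dim H^{2m-i}_c(E,\mathcal L_{\psi(P)})=\dim H^i(E,\mathcal L_{\psi(-P)}).
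\]
The equality is Poincar\'e duality. Since $E$ is affine, $b_i(E)=0$ for $i>m$.
\begin{enumerate}
\item[(E1)] If $P\in\F[x_1,\dots,x_m]$, then
  $|Q^{-m}\sum_{x\in\F^m}\psi(P(x))|\leq\sum_ib_i(E)\,Q^{-i/2}$. This is the
  trace formula combined with Deligne's bound on weights~\cite[3.3.1]{Del80}.
\item[(E2)] For a general affine hyperplane $E'\subset E$, we have
  $b_i(E)\leq b_i(E')$ for $i\leq m-1$. This is Deligne's weak Lefschetz theorem;
  see~\cite[\S3.4]{Kat93} or~\cite[Lemma~2.3.3]{WZ25}.
\item[(E3)] We have $\sum_ib_i(E)\leq3(d+2)^m$~\cite{Kat01}; see
  \cite[Theorem~1.3.10]{WZ25} for sharper bounds.
\item[(E4)] Suppose that $p\nmid d$ and that the part of degree $d$ of $P$ defines
  a smooth projective hypersurface. Then $b_i(E)=0$ for
  $i\neq m$~\cite[8.4--8.5]{Del74}.
\end{enumerate}

We apply them to a form whose degree is slightly larger than that of Victor's
tests.

\begin{lemma}\label{lem:sum}
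Suppose that $Q\geq(D+4)^3$, and let $d\in\{D+1,D+2\}$ be prime to $p$. For every
$\lambda\in\F^*$ and every polynomial $f$ of degree at most $D$,
\[
\bigl|\E\,\psi\bigl(\lambda\tr A^d+f(A)\bigr)\bigr|\leq
\varepsilon:=6\,Q^{-n^2/(6(D+1))}.
\]
\end{lemma}
\begin{proof}
The leading form of $P=\lambda\tr A^d+f$ is $\lambda\tr A^d$. Its partial
derivatives are the entries of $\lambda dA^{d-1}$. Its singular locus in
$E=\overline\F^{\,n\times n}$ is therefore $\{A:A^{d-1}=0\}$, a finite union of
conjugacy classes. Put $m_j=\dim\ker A^j-\dim\ker A^{j-1}$. The codimension of the
class of $A$ is the dimension of its centralizer, which is $\sum_{j<d}m_j^2$.
Since $\sum_{j<d}m_j=n$, the singular locus has codimension
\[
c\geq\frac{n^2}{d-1}\geq\frac{n^2}{D+1}.
\]

Cut $E$ by successive general hyperplanes, and let $E_m$ be the section of
dimension $m$. By Bertini's theorem, each cut lowers by one the dimension of the
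singular locus of the leading form. On $E_c$ this form thus defines a smooth
projective hypersurface. For $i<c$, (E2) and (E4) give $b_i(E)\leq b_i(E_c)=0$.
For $c\leq i\leq n^2$, (E2) and (E3) give $b_i(E)\leq b_i(E_i)\leq3(d+2)^i$.
Finally $(d+2)/\sqrt Q\leq Q^{-1/6}<1/2$. So (E1) bounds the average by
$3\sum_{i\geq c}Q^{-i/6}\leq6\,Q^{-c/6}$.
\end{proof}

\subsection{Size versus degree}\label{sec:size}
A short message must serve many matrices. By Lemma~\ref{lem:sum}, tests of degree
$D$ cannot confine that many matrices to a single value of $\tr A^d$.

\begin{theorem}\label{thm:finite}
Let $\F$ be finite with $|\F|\geq(D+4)^3$. Consider a sound non-interactive
certificate of degree $D$ for \textsc{Sequence}, \textsc{MinPoly} or
\textsc{CharPoly} that is complete at all regular matrices. Its size satisfies
\[
h\geq\frac{n^2}{10(D+1)}-1 .
\]
\end{theorem}
\begin{proof}
Let $A$ be uniform. Given linearly independent values of $V_0,\dots,A^{i-1}V_0$,
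the vector $A^iV_0$ is uniform. So $V_0$ fails to be cyclic with probability at
most $\sum_{i=1}^{n-1}Q^{i-n}<1/(Q-1)$, and likewise for $U$. At least half of
all matrices are therefore regular.

There are $Q^h$ messages. Hence one message $\pi$ claims the true result, and is
accepted with probability at least $2/3$, on a set of regular matrices of density
at least $Q^{-h}/2$. Let $a(A)$ be the probability that Victor accepts $\pi$ on
input $A$. The result claimed by $\pi$ determines the characteristic polynomial,
and so a value $\gamma$ of $\tr A^d$, with $d$ as in Lemma~\ref{lem:sum}. By
soundness, $a(A)\leq1/3$ whenever $\tr A^d\neq\gamma$.

The indicator function of $f_1=\dots=f_m=0$ is the average of
$\psi(\sum_j\lambda_jf_j)$ over $(\lambda_j)\in\F^m$. Thus $a$ is a convex
combination of functions $\psi(f)$ with $\deg f\leq D$, and so is every power
$a^r$. Take $r=\lceil\log_2(2Q^h)\rceil$ and put
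$x=\E\bigl[a^r\,\mathbf 1_{\tr A^d=\gamma}\bigr]$. On the one hand,
\[
x\geq\tfrac12Q^{-h}(2/3)^r\geq3^{-r}.
\]
On the other hand,
$\mathbf 1_{\tr A^d=\gamma}=Q^{-1}\sum_\lambda\psi(\lambda(\tr A^d-\gamma))$.
Applying Lemma~\ref{lem:sum} to the terms with $\lambda\neq0$ gives
\[
x\leq\frac{\E[a^r]}Q+\varepsilon\leq\frac{x+3^{-r}}Q+\varepsilon .
\]
It follows that $3^{-r}(1-2/Q)\leq\varepsilon$. Now $3^r\leq9\,Q^{h\log_23}$ and
$Q\geq125$, so
\[
h\log_23\geq\frac{n^2}{6(D+1)}-1 .
\]
As $6\log_23<10$, this proves the theorem.
\end{proof}

\subsection{Large powers and shorter sequences}\label{sec:power}
Running several certificates side by side adds their sizes but does not increase
the degree. This transfers Theorem~\ref{thm:finite} to other lengths.

\begin{theorem}\label{thm:power}
Let $\F$ be finite with $|\F|\geq(D+4)^3$, and let $D\leq\delta$. Consider a
non-interactive certificate of degree $D$ and size $h$, sound and perfectly
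complete for all $A$, $U$ and $V_0$, either for \textsc{Krylov}$(\delta)$ with
$\delta\leq2n$, or for \textsc{Power}$(\delta)$ with $\delta\leq n/200$. Then
\[
h\geq\frac{n\delta}{80D}-1 .
\]
\end{theorem}
\begin{proof}
We build a certificate of degree $D$ for \textsc{Sequence}. By
Theorem~\ref{thm:finite}, its size is at least $n^2/(20D)-1$. Put
$J=\lceil2n/\delta\rceil$ and $z_0=V_0$.

For \textsc{Krylov}$(\delta)$, Peggy sends $J$ certificates. The $j$-th has
starting vector $z_{j-1}$ and claims a last vector $z_j$. Victor accepts if all of
them pass. If some claim is false, the first false one has a correct starting
vector, and passes with probability at most $1/3$. The combined certificate is
thus sound and perfectly complete. Its size is $Jh\leq4nh/\delta$, which gives the
bound.

For \textsc{Power}$(\delta)$, Peggy certifies $z_1,\dots,z_{J-1}$ in the same way.
She also sends the sequence, and the vectors $y_i=(A^T)^{iD}U$ for
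$1\leq i<\delta/D$. With $y_0=U$, Victor adds the tests
\[
y_i=(A^T)^Dy_{i-1},\qquad s[j\delta+iD+l]=y_i^TA^lz_j ,
\]
the second for $0\leq l<D$, $iD+l<\delta$ and $j\delta+iD+l<2n$. These tests have
degree at most $D$ and cover every term. Therefore
\[
\frac{2nh}\delta+\frac{n\delta}D+2n\geq\frac{n^2}{20D}-1 .
\]
Since $D\leq\delta\leq n/200$, we have $n\delta/D+2n+1\leq4n^2/(200D)$. Hence
$h\geq3n\delta/(200D)$, which exceeds the stated bound.
\end{proof}

\subsection{Optimal Verifier cost}

\begin{corollary}\label{cor:finite}
Let $\F$ be finite with $|\F|\geq(2\sqrt n+4)^3$. Consider a sound non-interactive
certificate with a dot-product Verifier.
\begin{enumerate}
\item For \textsc{Sequence}, \textsc{MinPoly} or \textsc{CharPoly}, with
  completeness at regular matrices, the cost is at least $\frac13n\sqrt\mu-1$.
\item For \textsc{Krylov}$(\delta)$ with $\delta\leq2n$, or
  \textsc{Power}$(\delta)$ with $\delta\leq n/200$, with perfect completeness on
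  all inputs, the cost is at least $\frac17\sqrt{\delta n\mu}-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Victor must make $q\geq1$ products. If $q\geq\sqrt n$, then $q\mu\geq n\sqrt\mu$
and both bounds hold. Otherwise Lemma~\ref{lem:degree} lets us take $D=2q$, and
$|\F|\geq(D+4)^3$. In the first case the cost is at least $q\mu+n^2/(30q)-1$. In
the second it is at least $q\mu+n\delta/(160q)-1$, provided $2q\leq\delta$. The
inequality of arithmetic and geometric means gives both bounds. If $2q>\delta$,
then already $q\mu\geq\frac12\sqrt{\delta n\mu}$.
\end{proof}

Up to a constant factor, this matches the verification time
$4\sqrt3\sqrt{\delta n(\mu+n)}$ of~\cite[Theorem~1]{DKT15} in each of the
parameters $\delta$, $n$ and $\mu$.

\section{Varieties of nonsingular matrices}\label{sec:geom}

\begin{theorem}\label{thm:geom}
Let $1\leq D<n$, and let $S\subseteq\C^{n\times n}$ be the zero set of any number
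of polynomials of degree at most $D$. If an irreducible component $S_0$ of $S$
contains no singular matrix, then
\[
\operatorname{codim}S_0>\frac{n^2-D^2}{8D}.
\]
\end{theorem}

No reducedness is assumed of the equations. For $D\leq n/2$ the order of magnitude
is right. For instance, if $D$ divides $n$, the solutions of $A^D=I$ in which all
$D$-th roots of unity have equal multiplicity form a component of codimension
$n^2/D$.

The plan is to take a small sphere that links $S_0$, and to push it into the set
of singular matrices without crossing $S$. That set is a cone, so the sphere can
be contracted inside it. The contraction must then meet $S_0$.

\subsection{A function that leads to singular matrices}
Let $f=(f_1,\dots,f_m)$ define $S$, with $\deg f_i\leq D$. We use the Euclidean
norm on vectors and the Frobenius norm on matrices, and put
$\br A=(1+\|A\|^2)^{1/2}$. There is a constant $C\geq1$ such that, whenever
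$\|A'\|\leq\|A\|$,
\begin{equation}\label{eq:lip}
\|f(A)\|\leq C\br A^D,\qquad
\|f(A')-f(A)\|\leq C\br A^{D-1}\|A'-A\| .
\end{equation}

Let $e$ be an integer nearest to $n/(2D)$. Then $e\geq1$, and
\begin{equation}\label{eq:M}
M:=e(n-eD)=\frac{n^2}{4D}-D\Bigl(e-\frac n{2D}\Bigr)^2\geq\frac{n^2-D^2}{4D}>0 .
\end{equation}
For a subspace $L\subset\C^n$ of dimension $e$, with basis matrix $B$, put
\[
\nu(A,L)=\frac{\det(B^*A^*AB)}{\det(B^*B)} .
\]
This does not depend on the basis. Let $Y$ be the set of pairs $(A,L)$ with
$f(A)\neq0$ and $\nu(A,L)>0$. It is open in the product of $\C^{n\times n}$ with
the Grassmannian, and so is a complex manifold.

Choose real numbers $\alpha,\beta$ with $0<\alpha D<\beta<1$, such that
$1,\alpha,\beta$ are linearly independent over $\mathbb Q$. Put $a=e(D-1)+\beta$
and $b=e+\alpha$, and define on $Y$ the smooth function
\[
\varphi(A,L)=\log\nu(A,L)+a\log\br A^2-b\log\|f(A)\|^2 .
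\]

Let $\sigma(A)$ be the smallest singular value of $A$. For $0\leq t\leq1$, put
\[
A_t=A-t\,\sigma(A)\,A(A^*A)^{-1/2}
\]
if $A$ is nonsingular, and $A_t=A$ otherwise. The factor $A(A^*A)^{-1/2}$ is
unitary, so $A_t$ is continuous in $(A,t)$ and $\|A_t-A\|\leq\sqrt n\,\sigma(A)$.
The singular values of $A_t$ are those of $A$ decreased by $t\sigma(A)$. Thus
$\|A_t\|\leq\|A\|$, and $A_1$ is singular.

\begin{lemma}\label{lem:retract}
There is a real number $c$ such that $\varphi(A,L)\leq c$ implies $A_t\notin S$
for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
We have $\sigma(A)^{2e}\leq\nu(A,L)$. By~\eqref{eq:lip} we also have
$\|f(A)\|^\alpha\br A^{-\beta}\leq C$. Hence
\[
\sigma(A)^e\leq\exp(\varphi/2)\,\frac{\|f(A)\|^b}{\br A^a}
\leq C\exp(\varphi/2)\Bigl(\frac{\|f(A)\|}{\br A^{D-1}}\Bigr)^e .
\]
For $c$ sufficiently negative this gives
$C\br A^{D-1}\sqrt n\,\sigma(A)\leq\|f(A)\|/2$. By~\eqref{eq:lip} again,
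$\|f(A_t)\|\geq\|f(A)\|/2>0$.
\end{proof}

\subsection{Index of the critical points}
The next lemma is the source of the quantity $n^2/D$. We move $L$ and correct $A$
so that the image of a basis of $L$ stays fixed.

\begin{lemma}\label{lem:index}
At every critical point of $\varphi$, the real Hessian has at least $M$ negative
eigenvalues.
\end{lemma}
\begin{proof}
Let $(A,L)$ be critical. The squares of the singular values of $A|_{L^\perp}$ sum
to less than $\br A^2$. So fewer than $a$ of these squares, hence at most
$e(D-1)$, are at least $\br A^2/a$. Consequently there is a subspace
$G\subseteq L^\perp$, of dimension $n-e-e(D-1)=n-eD$, such that
\begin{equation}\label{eq:small}
a\,\|Az\|^2<\br A^2\|z\|^2\qquad\text{for all nonzero }z\in G .
\end{equation}
The matrices $Z$ that vanish on $L^\perp$ and have image in $G$ form a complex
vector space of dimension $M$. They satisfy $Z^2=0$. The holomorphic map
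\[
\iota(Z)=\bigl(A(I-Z),\,(I+Z)L\bigr)
\]
takes values in $Y$ for small $Z$. Its differential at $0$ is injective, as the
second component shows. Let $T$ be the image of this differential.

Fix $Z\neq0$ and consider $\varphi(\iota(tZ))$ for small $t\in\C$. Let $B$ be an
orthonormal basis of $L$. Then $A(I-tZ)(I+tZ)B=AB$, $B^*ZB=0$ and $\|ZB\|=\|Z\|$.
Therefore
\[
\log\nu(\iota(tZ))=\log\nu(A,L)-\log\det\bigl(I+|t|^2(ZB)^*ZB\bigr),
\]
and $\partial_t\partial_{\bar t}$ of this function at $0$ equals $-\|Z\|^2$. Next,
\[
\partial_t\partial_{\bar t}\log\br{A-tAZ}^2\Big|_{t=0}
=\frac{\|AZ\|^2}{\br A^2}-\frac{|\tr(A^*AZ)|^2}{\br A^4}<\frac{\|Z\|^2}a ,
\]
by~\eqref{eq:small} applied to the columns of $Z$. Finally,
$\log\|f(A-tAZ)\|^2$ is subharmonic in $t$, and it enters $\varphi$ with a
negative coefficient. Altogether
$\partial_t\partial_{\bar t}\,\varphi(\iota(tZ))<0$ at $t=0$.

The Hessian $H$, viewed as a real quadratic form, thus satisfies
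$H(\xi)+H(i\xi)<0$ for all nonzero $\xi\in T$. If $H\geq0$ on a real subspace
$T_+\subseteq T$, then $T_+\cap iT_+=0$, so $\dim_{\mathbb R}T_+\leq M$. Since
$\dim_{\mathbb R}T=2M$, the form $H$ has at least $M$ negative eigenvalues.
\end{proof}

\subsection{Behaviour at infinity}
As $Y$ is not compact, we must exclude critical points at infinity. This is the
purpose of the irrational weights. Let $\Pi_L$ be the orthogonal projector onto
$L$. The map
\[
(A,L)\longmapsto y=\bigl(A,\ \Pi_L,\ 1/\nu(A,L),\ 1/\|f(A)\|^2\bigr)
\]
embeds $Y$ as a closed semialgebraic submanifold of a Euclidean space. We give $Y$
the Riemannian metric $\|dy\|^2/(1+\|y\|^2)$. It is complete, because $Y$ is closed
and every unbounded path has infinite length.

\begin{lemma}\label{lem:infinity}
In this metric, $\|d\varphi\|$ is bounded below by a positive constant outside a
compact subset of $Y$.
\end{lemma}
\begin{proof}
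The form $d\varphi$ is a real linear combination of logarithmic derivatives of
smooth semialgebraic functions. So $\|d\varphi\|$ is semialgebraic. If the lemma
fails, the origin lies in the closure of the semialgebraic set of pairs
$(y/\|y\|^2,\|d\varphi(y)\|)$, $y\in Y$. The curve selection
lemma~\cite[Theorem~2.5.5]{BCR98} then gives a semialgebraic arc $y(t)\in Y$ with
$\|y(t)\|\to\infty$ and $\|d\varphi(y(t))\|\to0$ as $t\to0^+$.

For small $t$, the coordinates of this arc are convergent Puiseux series. Its
speed in our metric is therefore $\bigO{1/t}$, and so
$t\frac d{dt}\varphi(y(t))\to0$.

Along the arc, $\nu$, $\br A^2$ and $\|f\|^2$ are asymptotic to positive multiples
of $t^{r_1}$, $t^{r_2}$ and $t^{r_3}$, with rational exponents. These exponents are
not all zero, since $y(t)$ is unbounded. Hence
$t\frac d{dt}\varphi(y(t))\to r_1+ar_2-br_3$. This limit is nonzero because
$1,a,b$ are linearly independent over $\mathbb Q$, a contradiction.
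\end{proof}

\subsection{The linking argument}
We use the following form of Morse theory~\cite{Pal63}. Consider a smooth function
on a complete Riemannian manifold. Suppose that its critical points are
nondegenerate, and that its gradient is bounded away from zero outside a compact
set. Then, for regular values $c'<c''$, the sublevel set of $c''$ is obtained up to
homotopy from that of $c'$ by attaching one cell for each critical point in
between. The dimension of the cell is the index of the point.

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $h$ be the codimension of $S_0$. Then $h\geq1$, since $0\notin S_0$.
By~\eqref{eq:M} it suffices to show $2h>M$. Suppose instead that $2h-1<M$.

Take a smooth point of $S_0$ that lies on no other component of $S$. In a complex
affine $h$-plane transverse to $S_0$ at this point, take a small closed ball
$\Delta$ around it. We may assume that $\Delta$ consists of nonsingular matrices
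and meets $S$ only at its center.

The sphere $\partial\Delta$ has dimension $2h-1$, and it cannot be contracted in
$\C^{n\times n}\setminus S_0$. Indeed, a contraction would combine with $\Delta$
into a compact $2h$-cycle having intersection number $\pm1$ with the Borel--Moore
fundamental class of $S_0$~\cite[\S19.1]{Ful98}. This is impossible because
$H_{2h}(\C^{n\times n})=0$.

We now construct such a contraction. For any fixed $L$, the sphere
$\partial\Delta\times\{L\}$ lies in $Y$. By Lemma~\ref{lem:infinity}, the critical
set of $\varphi$ is compact. A compactly supported, $C^2$-small perturbation of
$\varphi$ therefore gives a function $\tilde\varphi$ with nondegenerate critical
points and $|\tilde\varphi-\varphi|\leq1$. If the perturbation is small enough, all
these points have index at least $M$, by Lemma~\ref{lem:index}.

Let $c$ be as in Lemma~\ref{lem:retract}. Take regular values $c'<c''$ of
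$\tilde\varphi$, with $c'\leq c-1$ and with $c''$ above all values on the sphere.
The cells attached between these levels have dimension greater than $2h-1$. So the
sphere is homotopic in $Y$ to one on which $\tilde\varphi\leq c'$, and hence
$\varphi\leq c$.

Forgetting $L$ turns this into a homotopy of $\partial\Delta$ that avoids $S$. We
follow it by $A\mapsto A_t$, which avoids $S$ by Lemma~\ref{lem:retract} and ends
among the singular matrices. Lastly we shrink the sphere to $0$ by scaling. This
step stays among the singular matrices, so it avoids $S_0$. We have contracted
$\partial\Delta$ outside $S_0$, a contradiction.
\end{proof}

\section{Lower bounds over $\C$ for the determinant, the rank, the minimal and the
characteristic polynomials}\label{sec:applis}
With arbitrary decoding, one complex number could encode a whole matrix. Over $\C$
we therefore require the claimed result and Victor's list to be \emph{piecewise
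rational}. This means that the space of transcripts is split into finitely many
constructible pieces. On each piece the list has a fixed length, and its
coefficients and the claimed result are given by rational functions defined there.
Any bounded number of field operations and equality tests on the transcript meets
this requirement. We also require one and the same Verifier to be sound and complete
for all sufficiently large finite sets $\Su\subset\C$. We call such a certificate
\emph{algebraic}.

For a constructible condition on $\rho\in\C^\ell$, write $\forall^*\rho$ if it holds
on a Zariski dense set, or equivalently on a nonempty Zariski open set. By the
theorem on the dimension of fibers, $\forall^*\rho\,\forall^*\rho'$ is equivalent to
$\forall^*(\rho,\rho')$.

\begin{lemma}\label{lem:generic}
The quantifier $\forall^*$ preserves constructibility. Moreover, fix an algebraic
certificate, a matrix $A$, and a constructible condition $\mathcal C$ on
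$(\rho_0,\pi_1)$. As $|\Su|\to\infty$, Peggy's best probability of achieving both
$\mathcal C$ and acceptance tends to $1$ if
\begin{equation}\label{eq:game}
\forall^*\rho_0\ \exists\pi_1\ \forall^*\rho_1\cdots\exists\pi_k\ \forall^*\rho_k:
\quad\mathcal C\ \text{ and }\ A\in S_\tau ,
\end{equation}
and tends to $0$ otherwise.
\end{lemma}
\begin{proof}
A constructible condition on $(x,\rho)$ is a Boolean combination of finitely many
equations $p_j(x,\rho)=0$. Fix $x$, and discard the zeros of those $p_j(x,\cdot)$
that are not identically zero. On the remaining $\rho$ the condition has a constant
truth value, which is its value under $\forall^*\rho$. This value depends only on
which $p_j(x,\cdot)$ vanish identically, so it is constructible in $x$. By the
Schwartz--Zippel lemma, random coins produce it with probability
$1-\bigO{1/|\Su|}$, uniformly in $x$. The quantifier $\exists$ also preserves
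constructibility, by Chevalley's theorem. The second claim follows by backward
induction on the moves.
\end{proof}

\subsection{\textsc{NonSingular} and \textsc{Rank}}

\begin{theorem}\label{thm:rank}
Let $D<n$. Consider a sound, non-interactive, algebraic certificate of degree $D$
over $\C$ for \textsc{NonSingular} or \textsc{Rank}, complete on a nonempty Zariski
open set of matrices. Its size satisfies $h>(n^2-D^2)/(8D)$.
\end{theorem}
\begin{proof}
For a message $\pi$ that claims full rank, let
$S_\pi=\{A:\forall^*\rho,\ A\in S_{(\pi,\rho)}\}$. On some nonempty open set
$R_\pi$ of coins, the coefficients of Victor's list are regular functions of $\rho$.
For fixed $A$, a test that vanishes on a dense subset of $R_\pi$ vanishes on all of
$R_\pi$. So $S_\pi=\bigcap_{\rho\in R_\pi}S_{(\pi,\rho)}$, and $S_\pi$ is defined by
polynomials of degree at most $D$.

By Lemma~\ref{lem:generic} and soundness, $S_\pi$ contains no singular matrix. By
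completeness, the constructible set $\{(A,\pi):A\in S_\pi\}$ projects onto a dense
set of matrices, so it has dimension at least $n^2$. Some nonempty $S_\pi$ therefore
has dimension at least $n^2-h$. Apply Theorem~\ref{thm:geom} to one of its
components of largest dimension.
\end{proof}

The absence of opening coins is needed here. If Victor first sends a random
right-hand side, a solution of the linear system certifies nonsingularity with $n$
field elements and degree $1$~\cite{DK14}.

\subsection{\textsc{Det}, with any number of rounds}
For the determinant, opening coins do not help, and further rounds help only at a
bounded rate. To see this we move all the coins to the front, as in the round
collapse of Babai and Moran~\cite{BM88}. A dimension count replaces their union
bound, as in Koiran's treatment of generic quantifiers~\cite{Koi97}.

\begin{lemma}\label{lem:swap}
For a constructible condition $\mathcal P$ on $(\pi,\rho)\in\C^h\times\C^\ell$,
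\[
\exists\pi\ \forall^*\rho:\ \mathcal P(\pi,\rho)
\quad\Longleftrightarrow\quad
\forall^*(\rho^0,\dots,\rho^h)\ \exists\pi:\ \bigwedge_{j=0}^h\mathcal P(\pi,\rho^j).
\]
\end{lemma}
\begin{proof}
The direct implication is clear. If the left side fails, then for each $\pi$ the
admissible $\rho$ form a set of dimension at most $\ell-1$. The admissible tuples
$(\pi,\rho^0,\dots,\rho^h)$ then have dimension at most
$h+(h+1)(\ell-1)<(h+1)\ell$. Their projection to the coins is not dense.
\end{proof}

\begin{theorem}\label{thm:det}
Let $D<n$. Consider a sound algebraic certificate of degree $D$ over $\C$ for
\textsc{Det}, with public coins as in Definition~\ref{def:cert}, complete on a
nonempty Zariski open set of matrices. Its message sizes satisfy
\[
(h_1+1)(h_2+1)\cdots(h_k+1)-1>\frac{n^2-D^2}{8D}.
\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:swap} to~\eqref{eq:game} for $\pi_k,\dots,\pi_1$ in turn.
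Suppose that the quantifiers after $\forall^*\rho_i$ have been brought to the form
$\forall^*R\ \exists P$, with $P\in\C^{H_{i+1}}$. Initially $H_{k+1}=0$. Merge
$\rho_i$ with $R$, and exchange the merged quantifier with $\exists\pi_i$. The new
existential variable consists of $\pi_i$ and of $h_i+1$ copies of $P$. Its dimension
is $H_i=h_i+(h_i+1)H_{i+1}$, so that $H_i+1=(h_i+1)(H_{i+1}+1)$.

In the end, \eqref{eq:game} is equivalent to
\[
\forall^*R\ \exists P\in\C^H:\quad\mathcal C\ \text{ and }\ A\in S_{R,P},
\qquad\text{with } H=\prod_i(h_i+1)-1 .
\]
Here $R$ contains $\rho_0$ once and $P$ contains $\pi_1$ once, so $(R,P)$ determines
a claimed value $\gamma$. The set $S_{R,P}$ is a finite intersection of sets
$S_\tau$, and does not depend on $\mathcal C$. It is defined by polynomials of degree
at most $D$.

Consider the constructible sets
\begin{align*}
\mathcal G&=\{(A,R):\exists P,\ A\in S_{R,P}\text{ and }\gamma=\det A\},\\
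\mathcal B&=\{(A,R):\exists P,\ A\in S_{R,P}\text{ and }\gamma\neq\det A\}.
\end{align*}
By Lemma~\ref{lem:generic}, completeness makes $\mathcal G$ dense, and soundness
implies that $\mathcal B$ is not dense. So $\mathcal G\setminus\mathcal B$ contains a
nonempty Zariski open set. We can thus fix $R$, and a nonempty Zariski open set
$\Omega$ of nonsingular matrices, with
$\Omega\times\{R\}\subseteq\mathcal G\setminus\mathcal B$.

The sets $S_{R,P}$, $P\in\C^H$, form a constructible family that covers $\Omega$. For
some $P$, therefore, $S_{R,P}$ has an irreducible component $S_0$ that meets $\Omega$
and has dimension at least $n^2-H$. On $S_0\cap\Omega$ the determinant equals
$\gamma$, since $\Omega\times\{R\}$ avoids $\mathcal B$. In particular
$\gamma\neq0$. By density the determinant equals $\gamma$ on all of $S_0$.
Theorem~\ref{thm:geom} now gives $H>(n^2-D^2)/(8D)$.
\end{proof}

For $k=1$ and $D\leq n/2$, checkpoints attain this bound up to a constant factor. For
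$k=2$ and $D=1$, so does the protocol of Dumas, Kaltofen, Thom\'e and
Villard~\cite[\S2]{DKTV16}, where $h_1$ and $h_2$ are $\bigO n$. Its linear
communication is thus necessary in our model for two messages and bounded degree,
although the result is a single field element. For $D\leq n/2$, polylogarithmic
communication requires $k=\Omega(\log n/\log\log n)$ messages.

\subsection{\textsc{Sequence}, \textsc{MinPoly} and \textsc{CharPoly}}

\begin{corollary}
Theorem~\ref{thm:det} also holds for \textsc{Sequence}, \textsc{MinPoly} and
\textsc{CharPoly}. For these problems, and for \textsc{Det}, \textsc{NonSingular} and
\textsc{Rank}, consider a sound non-interactive algebraic certificate over $\C$,
complete on a nonempty Zariski open set. If it has a dot-product Verifier, its cost is
at least $\frac n2\sqrt{\mu-1/4}$.
\end{corollary}
\begin{proof}
Let Victor reject unless the claimed sequence has a nonsingular Hankel matrix, or the
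claimed polynomial is monic of degree $n$. The claim then determines the
characteristic polynomial, and so the determinant, as a piecewise rational function.
Regular matrices form a nonempty Zariski open set. We thus obtain a certificate for
\textsc{Det} with the same degree and message sizes, to which Theorem~\ref{thm:det}
applies.

For the cost, take $D=2q$ in Theorem~\ref{thm:rank} or~\ref{thm:det}. This gives
$h\geq n^2/(16q)-q/4$, an inequality that is trivial when $2q\geq n$. Therefore
\[
h+q\mu\geq\frac{n^2}{16q}+q\Bigl(\mu-\frac14\Bigr)\geq\frac n2\sqrt{\mu-\frac14}.
\qedhere
\]
\end{proof}

\end{document}
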